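# How far can the logarithmic rates for inhomogeneous Lévy models be improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral calibration of an inhomogeneous exponential Lévy model from $N$ option prices converges at the rate $(\log N)^{-p/2}$. Here $p=s+3,\,s+2,\,s+1,\,s$ for the squared volatility, the drift, the jump intensity and a value of the $s$-smooth Lévy density, respectively. This paper studies how far the rate can be improved for the parameters at a fixed future date. Jumps have finite intensity, errors are independent and Gaussian, and strikes and maturities, including arbitrarily short maturities, may be chosen freely.

No improvement is possible for piecewise constant parameters after the first period. In a Denjoy–Carleman class of smooth term structures, an improvement is possible exactly when the class is quasianalytic. For term structures that are bounded and analytic in a sector of angle $\pi\omega$ at time zero, the minimax risk has order $(\log N)^{-(1+\omega)p/2}$. If they are bounded and analytic in a symmetric, rectifiable Jordan domain containing the whole time interval, it has the exact order
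$$(\log N)^{(1-p)/4}\exp\big(-\sqrt{pG\log N}\big),$$
where $G$ is the Green function of the domain between time zero and the target date. In both analytic cases the dependence on the shortest available maturity is also determined.

# Chapter 1. Introduction

The price of a path-dependent derivative depends on how the risk-neutral dynamics of the underlying change over time. Calls and puts only show the cumulative effect of these dynamics up to each maturity. Recovering the parameters at a future date is therefore an inverse problem, and the diffusion accumulated before that date makes it severely ill-posed.

Belomestny and Reiß (2006) introduced spectral calibration for homogeneous Lévy models. They proved that its logarithmic rates are optimal for one fixed maturity, and Söhl (2014) constructed confidence sets. The source report of this paper, cited as [S], extends the method to parameters that are constant between maturities. Its Theorem 2 gives the same logarithmic upper bounds for every period. In Section 2.2 of [S], smooth term structures are set aside because a fixed finite set of maturities does not identify them.

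Short maturities reveal much higher frequencies of the jump density. Qin and Todorov (2019) use this to estimate the Lévy density at time zero. The question here is whether that information can be carried forward to a later date, so that more maturities and a smooth term structure improve on [S].

The answer is given by matching upper and lower bounds. Infinite differentiability does not suffice, whereas analyticity through time zero gives a rate faster than every power of $\log N$ and slower than every power of $N$. To my knowledge, neither the analytic rates nor the lower bounds for freely chosen maturities were known.

Several ingredients are borrowed. The spectral functionals, and the idea of hiding a change of parameters in high frequencies of the jump density, come from Belomestny and Reiß (2006). The balance between noise and degree in polynomial extrapolation is analysed by Demanet and Townsend (2019) for a fixed observation interval. In the present problem each frequency is visible on its own shrinking interval of maturities and needs its own degree. About $(\log N)^{1/4}$ frequency bands contribute comparably to the risk, and the lower bound perturbs all of them at once.

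Chapter 2 defines the processes and Chapter 3 the observations and estimators. The results are stated in Chapter 4 and discussed in Chapters 5 and 6. The proofs are in Chapter 7 and Appendix A.

# Chapter 2. Lévy processes

## 2.1 Lévy triplets

Fix an integer $s\ge2$ and write $\mathcal Ff(u)=\int e^{iux}f(x)\,dx$. For a number $a$ and a function $\nu$, put $\mu(x)=e^x\nu(x)$. Let $\mathbb B$ be the complex Banach space of pairs $\vartheta=(a,\nu)$ with norm
$$\|\vartheta\|=|a|+\int(1+e^{2x})|\nu(x)|\,dx+\sum_{k=0}^s\|\mu^{(k)}\|_{L^2}+\|\mu^{(s)}\|_\infty .$$
Fix $x_0\in\mathbb R$. Throughout, $q$ is one of the following bounded linear functionals and $p$ is its exponent.

| quantity | $q(\vartheta)$ | $p$ |
|---|---|---|
| squared volatility | $a$ | $s+3$ |
| drift | $\gamma=-a/2-\int(e^x-1)\nu(x)\,dx$ | $s+2$ |
| intensity | $\lambda=\int\nu(x)\,dx$ | $s+1$ |
| Lévy density | $\nu(x_0)$ | $s$ |

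The formula for $\gamma$ is the martingale condition. The shifted characteristic exponent is
$$\psi_\vartheta(u)=c_0+c_1u+c_2u^2+\mathcal F\mu(u),\qquad c_2=-\tfrac a2,\quad c_1=i(a+\gamma),\quad c_0=\tfrac a2+\gamma-\lambda. \tag{2.1}$$
It is linear in $\vartheta$ and satisfies $\psi_\vartheta(0)=\psi_\vartheta(i)=0$.

## 2.2 Inhomogeneous Lévy processes

Fix $R>0$. A *term structure* is a piecewise continuous map $\theta=(a,\nu):(0,1]\to\mathbb B$ with $a(t)>0$, $\nu(t,\cdot)\ge0$ and $\|\theta(t)\|\le R$. It defines a process $X$ with independent increments such that $e^X$ is a martingale and
$$\mathbb E\,e^{(1+iu)X_T}=e^{\Psi(T,u)},\qquad \Psi(T,u)=\int_0^T\psi_{\theta(t)}(u)\,dt,\qquad|\operatorname{Im}u|\le1 .$$

**Definition 1.** The following classes of term structures are considered.

1. $\mathcal P$: $\theta$ is constant on each interval $(T_{j-1},T_j]$ of a fixed finite partition $0=T_0<T_1<\dots$ of $(0,1]$.
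2. $\mathcal C_M$: $\theta$ is smooth on $[0,1]$ with $\|\theta^{(k)}(t)\|\le RM_k$ for all $k$ and $t$. Here $M_k>0$, $M_0=1$ and $M_k/M_{k-1}$ is nondecreasing. The class is *quasianalytic* if $\sum_kM_{k-1}/M_k=\infty$.
3. $\mathcal S_\omega$, for $\omega>0$: the map $z\mapsto\theta(z^\omega)$ extends holomorphically to $\{\operatorname{Re}z>0\}$ with norm at most $R$. For $\omega\le2$, this means that $\theta$ extends with that bound to the sector $|\arg t|<\pi\omega/2$.
4. $\mathcal A_D$: $\theta$ extends holomorphically to $D$ with norm at most $R$. Here $D\supset[0,1]$ is the interior of a rectifiable Jordan curve and is symmetric about the real axis.

The class $\mathcal P$ is the model of [S]. Indeed, when its moment bound exceeds one, the class in Definition 4 of [S] lies between two classes $\mathcal P$ with different $R$. Gevrey classes, $M_k=(k!)^\alpha$ with $\alpha>1$, are not quasianalytic. Mean-reverting term structures $\sum_ie^{-\kappa_it}\vartheta_i$ with $\kappa_i\ge0$ and $\sum_i\|\vartheta_i\|\le R$ belong to $\mathcal S_1$.

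# Chapter 3. The model

## 3.1 The observations

Let $\mathcal O(T,x)$ equal $\mathbb E(e^{X_T}-e^x)^+$ for $x\ge0$ and $\mathbb E(e^x-e^{X_T})^+$ for $x<0$. The formula of Carr and Madan (1999), stated in Proposition 2 of [S], reads
$$\mathcal F\mathcal O(T,\cdot)(u)=\frac{1-e^{\Psi(T,u)}}{u(u-i)}. \tag{3.1}$$

A quote at $(T,x)$ is
$$Y=\mathcal O(T,x)+\delta(T,x)\,\varepsilon,$$
where the errors $\varepsilon$ of different quotes are independent and standard normal. The noise level does not depend on $\theta$ and satisfies
$$c_\delta T^be^{-b|x|}\le\delta(T,x)\le C_\delta \tag{3.2}$$
for some $b\ge0$ and $c_\delta,C_\delta>0$. It may thus be constant, or decay at extreme strikes and short maturities.

Fix a target date $t_0\in(0,1)$, and let $\tau\in[0,t_0/2]$ be a lower bound on the maturities. A *procedure* requests at most $N$ quotes, with $x\in\mathbb R$ and $T\in[\tau,1]$, $T>0$, and returns an estimate $\hat q$. Each request may depend on the earlier quotes. The minimax risk over a class $\Theta$ is
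$$\mathcal R_{N,\tau}(\Theta)=\inf_{\text{procedures}}\ \sup_{\theta\in\Theta}\ \mathbb E\,|\hat q-q(\theta(t_0))| .$$

Write $L=\log N$. All statements concern sufficiently large $N$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the class, $q$, $t_0$ and (3.2). They do not depend on $N$, $\tau$ or $\theta$.

## 3.2 The estimators

Choose $w_0,w_1,w_2\in C_c^\infty(1/2,1)$ with $\int u^lw_m(u)\,du=\mathbf 1\{l=m\}$ for $l=0,1,2$. For a cutoff $U\ge1$ put
$$c_{m,U}=U^{-m-1}\int\psi_\vartheta(u)w_m(u/U)\,du.$$
For the first three functionals, define $q_U(\vartheta)$ by substituting $c_{m,U}$ for $c_m$ in
$$a=-2c_2,\qquad\gamma=-ic_1+2c_2,\qquad\lambda=-c_0-ic_1+c_2 .$$
For the Lévy density, take $\chi\in C_c^\infty(-1,1)$ equal to one near zero and put
$$q_U(\vartheta)=\frac{e^{-x_0}}{2\pi}\int e^{-iux_0}\chi(u/U)\Big(\psi_\vartheta(u)-\sum_{m=0}^2c_{m,U}u^m\Big)du .$$
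In each case $q_U(\vartheta)=\int_{-U}^U\psi_\vartheta(u)w^U(u)\,du$ for a weight with $\|w^U\|_{L^1}\lesssim U$. In particular, $q_U$ is complex linear.

Quotes of maturity $T$ give access to
$$F_U(T)=\int_0^Tq_U(\theta(t))\,dt=\int_{-U}^U\Psi(T,u)w^U(u)\,du .$$
Take $n\le N$ quotes $Y_1,\dots,Y_n$ at the midpoints $x_1,\dots,x_n$ of $n$ equal cells of $[-L,L]$. With $\kappa=\exp(-RTU^2/2-R)$, define
$$\hat\Phi(u)=1-u(u-i)\frac{2L}n\sum_{r=1}^ne^{iux_r}Y_r,\qquad \hat\Psi(u)=\int_0^u\frac{\hat\Phi'(v)\overline{\hat\Phi(v)}}{\max(|\hat\Phi(v)|,\kappa)^2}\,dv,$$
and $\hat F_U(T)=\int_{-U}^U\hat\Psi(u)w^U(u)\,du$. Set $\hat F_U(0)=0$. The final estimators combine these quantities over several cutoffs and maturities. Their real parts are taken without further mention.

# Chapter 4. The optimal convergence rates

Let $\phi$ map $D$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ is real and increasing on $[0,1]$. Put
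$$\rho=\phi(t_0),\qquad G=\log(1/\rho).$$
Then $G$ is the Green function of $D$ at $(0,t_0)$. For a disc $|z|<\varrho$ it equals $\log(\varrho/t_0)$.

**Theorem 1.** *In the model of Chapter 3, uniformly in $\tau\in[0,t_0/2]$,*
$$\mathcal R_{N,\tau}(\mathcal A_D)\asymp\Big(\frac{\tau}{\log N}\Big)^{p/2}+r_N,\qquad r_N=(\log N)^{(1-p)/4}\exp\big(-\sqrt{pG\log N}\big).$$
*The upper bound is attained with $O(\log N)$ maturities, fixed in advance.*

When time zero lies on the boundary of the region of analyticity, the angle at that point determines the rate.

**Theorem 2.** *In the same model, for every $\omega>0$ and uniformly in $\tau\in[0,t_0/2]$,*
$$\mathcal R_{N,\tau}(\mathcal S_\omega)\asymp\Big(\frac{\tau}{\log N}\Big)^{p/2}+(\log N)^{-(1+\omega)p/2}.$$

The last theorem identifies the classes $\mathcal C_M$ in which any improvement is possible.

**Theorem 3.** *In the same model the following hold.*

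*(a) If $t_0>T_1$, then $\mathcal R_{N,\tau}(\mathcal P)\asymp(\log N)^{-p/2}$, uniformly in $0\le\tau\le\min(T_1,t_0/2)$.*

*(b) If $\mathcal C_M$ is not quasianalytic, then $\mathcal R_{N,\tau}(\mathcal C_M)\asymp(\log N)^{-p/2}$, uniformly in $\tau\in[0,t_0/2]$.*

*(c) If $\mathcal C_M$ is quasianalytic and $\tau_N\in[0,t_0/2]$, then $\mathcal R_{N,\tau_N}(\mathcal C_M)=o((\log N)^{-p/2})$ if and only if $\tau_N\to0$.*

For $N$ equidistant strikes covering a range of order $\log N$, the mesh $\Delta$ satisfies $|\log\Delta|\asymp\log N$. Part (a) therefore shows that, after the first period, the four rates in Theorem 2 of [S] cannot be improved by any estimator or any sequential choice of strikes and maturities.

The rate in Theorem 1 can be anticipated as follows. A perturbation of the jump density at frequency $U$ can move $q$ by $U^{-p}$, and its effect on prices is damped by $e^{-cTU^2}$. Give it the time profile $\phi(t)^k$. Its largest effect over all maturities is then roughly $(k/U^2)^k$, while its effect on the target is $U^{-p}\rho^k$. Maximising the latter subject to $(k/U^2)^k\le N^{-1/2}$ gives $L^{-p/4}e^{-\sqrt{pGL}}$. About $L^{1/4}$ dyadic frequencies are nearly optimal, and their contributions add up.

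# Chapter 5. Discussion and further research

The lower bounds hold for sequential designs, whereas all upper bounds use designs fixed in advance. The upper bounds need only independent centred errors with bounded variance.

The improvements require $\tau\to0$. For fixed $\tau>0$, the proof gives the lower bound $c(\log N)^{-p/2}$ even for constant term structures. The theorems are asymptotic, and no gain at market sample sizes is claimed.

The estimators use knowledge of the class. Adaptation to an unknown $D$ or $\omega$ is not treated here, nor are exact rates in general quasianalytic classes.

# Chapter 6. Conclusion

In the piecewise constant model of [S], the logarithmic rates after the first period are optimal whichever maturities are quoted. Among Denjoy–Carleman classes, short maturities improve the rates at a future date precisely under quasianalyticity. For the two analytic families, the size of the improvement is fixed by the geometry of the domain: by its angle at time zero, or by its Green function when time zero is an interior point.

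# Chapter 7. Proofs

## 7.1 The bias and the stochastic error

**Proposition 1.** *For $\vartheta\in\mathbb B$ and $U\ge1$, $\ |q_U(\vartheta)-q(\vartheta)|\lesssim U^{-p}\|\vartheta\|$.*

*Proof.* The function $Z_m(y)=\int e^{iuy}(iu)^{-s}w_m(u)\,du$ is a Schwartz function. By (2.1) and $s$ integrations by parts,
$$c_{m,U}-c_m=U^{-m}\int\mu(x)Z_m^{(s)}(Ux)\,dx=(-1)^sU^{-m-s}\int\mu^{(s)}(x)Z_m(Ux)\,dx .$$
This is $O(U^{-m-s-1}\|\mu^{(s)}\|_\infty)$, which settles the first three functionals.

For the density, the coefficient errors contribute at most $C\sum_mU^{m+1}|c_{m,U}-c_m|\lesssim U^{-s}\|\vartheta\|$. What remains is the error of smoothing $\mu$ at scale $1/U$ with $\mathcal F^{-1}\chi$. This kernel has integral one and vanishing higher moments, so Taylor's formula gives the same bound. ∎

**Proposition 2.** *For every term structure, $T\le1$, $U\ge1$ and $n\le N$,*
$$\mathbb E|\hat F_U(T)-F_U(T)|\lesssim U^5e^{RTU^2}L^3n^{-1/2}.$$

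*Proof.* Since $\mathbb Ee^{2X_T}=e^{\Psi(T,-i)}\le C$, we have $0\le\mathcal O(T,x)\le Ce^{-|x|}$. The function $\mathcal O(T,\cdot)$ is continuous at zero by put-call parity. Its derivative is $-e^x\mathbb P(X_T>x)$ for $x>0$ and $e^x\mathbb P(X_T\le x)$ for $x<0$, so it is $1$-Lipschitz.

For $|u|\le U$, compare the Riemann sum in $\hat\Phi$ and its derivative with $\mathcal F\mathcal O$ and its derivative. Truncation costs $O(L/N)$ and discretisation costs $O(UL^3/n)$. The noise has standard deviation $O(L^2/\sqrt n)$. With $\Phi=e^{\Psi(T,\cdot)}$, formula (3.1) gives
$$\mathbb E|\hat\Phi(u)-\Phi(u)|+\mathbb E|\hat\Phi'(u)-\Phi'(u)|\lesssim U^3L^3n^{-1/2}.$$

Next, $\operatorname{Re}\psi_{\theta(t)}(u)\ge-Ru^2/2-2\|\mu(t,\cdot)\|_{L^1}\ge-Ru^2/2-R$. Hence $|\Phi|\ge\kappa$ on $[-U,U]$. Also $|\Phi'|\le\mathbb E|X_T|e^{X_T}\le C$.

The map $z\mapsto\bar z/\max(|z|,\kappa)^2$ is bounded by $\kappa^{-1}$, is $\kappa^{-2}$-Lipschitz, and equals $1/z$ for $|z|\ge\kappa$. So the integrand defining $\hat\Psi$ differs from $\Phi'/\Phi$ by at most
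$$\kappa^{-1}|\hat\Phi'-\Phi'|+C\kappa^{-2}|\hat\Phi-\Phi|.$$
Integrating in $v$ and then against $w^U$ costs two more factors $U$. ∎

## 7.2 A general lower bound

Let $\xi_U=(a_U,\nu_U)$ and $x_*$ be as in Lemma 1 of Appendix A. Let $\theta_0$ be the constant term structure with $a=\alpha$ and $\mu(x)=\alpha e^{-(x-x_*)^2/2}$. Here $\alpha>0$ is so small that $\|\theta_0\|\le R/2$. Put $\beta=\min(1/11,\alpha/16)$.

Given a finite set $\mathcal U$ of sufficiently large powers of two and piecewise continuous profiles $g_U:(0,1]\to[0,1]$, define
$$\theta_1(t)=\theta_0+\eta\sum_{U\in\mathcal U}g_U(t)\,\xi_U .$$
By Lemma 1(ii), for a small constant $\eta>0$ that does not depend on $\mathcal U$ or the profiles, $\theta_1$ is a term structure with $a(t)\ge\alpha/2$.

The same lemma shows that $\theta_1$ inherits the regularity of the profiles. It lies in $\mathcal A_D$ or $\mathcal S_\omega$ if every $g_U$ has the corresponding holomorphic extension with modulus at most one. It lies in $\mathcal C_M$ if $|g_U^{(k)}|\le M_k$ for all $U$ and $k$.

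**Proposition 3.** *Let $\eta$ be a sufficiently small constant and $\bar g_U(T)=\sup_{t\le T}g_U(t)$. Suppose that*
$$\sum_{U\in\mathcal U}T^{-b}\,\bar g_U(T)\,e^{-\beta TU^2}\le N^{-1/2}\qquad\text{for all }T\in[\tau,1],\ T>0. \tag{7.1}$$
*Then every class $\Theta$ containing $\theta_0$ and $\theta_1$ satisfies $\mathcal R_{N,\tau}(\Theta)\gtrsim\sum_Ug_U(t_0)U^{-p}$.*

*Proof.* Both jump densities have Gaussian tails, uniformly in $t$. The exponents $\Psi_0(T,\cdot)$ and $\Psi_1(T,\cdot)$ are therefore entire. For $z=u+iy$ with $|y|\le b+2$, their real parts are at most $C-\alpha Tu^2/4$. By (3.1),
$$\mathcal O_1(T,x)-\mathcal O_0(T,x)=\frac1{2\pi}\int e^{-izx}\,\frac{e^{\Psi_0(T,z)}-e^{\Psi_1(T,z)}}{z(z-i)}\,dz .$$
The integrand is entire, since its numerator vanishes at $0$ and $i$. Move the contour to $y=\pm(b+2)$, with the sign opposite to that of $x$. There $|e^{-izx}|\le e^{-b|x|}$ and $|z(z-i)|\ge1+u^2$. Moreover,
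$$|e^{\Psi_1}-e^{\Psi_0}|\le Ce^{-\alpha Tu^2/4}\,\eta\,T\sum_U\bar g_U(T)|\psi_{\xi_U}(z)| .$$
By Lemma 1(iii),
$$\int\frac{|\psi_{\xi_U}(z)|}{1+u^2}e^{-\alpha Tu^2/4}du\lesssim e^{-U^2/11}+\int_{|u|>U/2}e^{-\alpha Tu^2/4}du\lesssim T^{-1/2}e^{-\beta TU^2}.$$
Thus (3.2) and (7.1) give $|\mathcal O_1-\mathcal O_0|\le C\eta N^{-1/2}\delta$ at every admissible $(T,x)$, with $C$ independent of small $\eta$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most $C^2\eta^2/2$, for every sequential design. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. By Le Cam's two-point argument, one of the two risks is then at least $|q(\theta_1(t_0))-q(\theta_0)|/4$. Lemma 1(i) completes the proof. ∎

For a first application let $\tau\ge1/N$. Take a single frequency, the smallest power of two with $\beta\tau U^2\ge(b+1)L$, and $g_U\equiv1$. Then (7.1) holds and both term structures are constant. Hence each class in Definition 1 satisfies
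$$\mathcal R_{N,\tau}\gtrsim(\tau/L)^{p/2}\qquad(\tau\ge1/N). \tag{7.2}$$
For $\tau<1/N$, this term is smaller than the second term in Theorems 1 and 2. So only those second terms remain to be bounded from below.

## 7.3 Proof of Theorem 1

### 7.3.1 The frequency bands

Put $v_*=\sqrt{GL/p}$, so that $pv_*=\sqrt{pGL}$. Let $U_0<\dots<U_J$ be the powers of two for which
$$v_j=\log(U_j^2/\sqrt L)\in[v_*/3,\,3v_*],$$
and set $K_j=L/(2v_j)$. Then $J\asymp K_j\asymp\sqrt L$, and direct calculation gives
$$U_j^{-p}\rho^{K_j}=L^{-p/4}e^{-pv_*}\exp\Big(-\frac{p(v_j-v_*)^2}{2v_j}\Big).$$
The $v_j$ form an arithmetic progression with step $\log4$, and $v_j\asymp v_*$. The last factors therefore have a sum of order $\sqrt{v_*}\asymp L^{1/4}$. Consequently
$$\sum_{j=0}^JU_j^{-p}\rho^{K_j}\asymp r_N. \tag{7.3}$$

### 7.3.2 The lower bound

Take $\mathcal U=\{U_0,\dots,U_J\}$ and $g_{U_j}=\phi^{k_j}$. Here $k_j=\lceil K_j\rceil+m$, with a fixed integer $m>b$ to be chosen. Then $\theta_1\in\mathcal A_D$. Since $\phi(T)\le CT$ on $[0,1]$,
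$$T^{-b}\phi(T)^{k_j}e^{-\beta TU_j^2}\le C^{k_j}\Big(\frac{k_j}{\beta U_j^2}\Big)^{k_j-b}\le e^{C\sqrt L-v_j(k_j-b)}\le N^{-1/2}e^{C\sqrt L-(m-b)v_*/3}.$$
The constants do not depend on $m$, because $k_j\le2K_j$ once $N$ is large in terms of $m$. As $v_*\asymp\sqrt L$, a sufficiently large $m$ makes (7.1) true for all $T\in(0,1]$. Proposition 3 and (7.3) yield
$$\mathcal R_{N,\tau}(\mathcal A_D)\gtrsim\rho^{m+1}\sum_jU_j^{-p}\rho^{K_j}\gtrsim r_N .$$

### 7.3.3 The upper bound

Put $W=\sqrt{L/(8R\tau)}$, with $W=\infty$ if $\tau=0$, and let $V_j=\min(U_j,W)$. Define
$$d_0=q_{V_0}\circ\theta,\qquad d_j=(q_{V_j}-q_{V_{j-1}})\circ\theta\quad(1\le j\le J).$$
These functions are holomorphic on $D$. By Proposition 1,
$$\sup_D|d_0|\lesssim1,\qquad\sup_D|d_j|\lesssim U_j^{-p}\quad(j\ge1).$$
For the second bound, note that either $d_j=0$ or $V_{j-1}=U_j/2$.

With a new fixed positive integer $m$, set
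$$h_j=U_j^{-2},\qquad k_j=\Big\lfloor\frac{L/2-R\tau V_j^2}{v_j}\Big\rfloor-m .$$
Since $R\tau V_j^2\le L/8$, we have $\frac34K_j-m-1\le k_j\le K_j$. In particular $k_j\ge K_j/2$ and $h_j\le k_j^{-2}$ for large $N$.

Use the maturities $\tau+lh_j$ with $0\le l\le k_j$ and $0\le j\le J$. There are $O(L)$ of them, so each can receive $n\gtrsim N/L$ quotes. At these maturities estimate $\int_0^Td_j$ by $\hat F_{V_j}(T)-\hat F_{V_{j-1}}(T)$, omitting the second term for $j=0$. Apply the weights of Lemma 2, with $k=k_j$ and $h=h_j$, to estimate $d_j(t_0)$. Let $\hat q$ be the sum of these estimates. Its error has three parts.

*The stochastic error.* At the maturities of band $j$, $TV_j^2\le\tau V_j^2+k_j$. Also $V_j\le e^{C\sqrt L}$. By Proposition 2, each estimated integral has expected error at most
$$\exp\big(C\sqrt L+R\tau V_j^2-L/2\big).$$
The absolute sum of the weights is at most
$$(CU_j^2/k_j)^{k_j}\le e^{C\sqrt L+v_jk_j}\le\exp\big(C\sqrt L+L/2-R\tau V_j^2-mv_j\big).$$
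After summing over $j$, the expected stochastic error is at most $\exp(C\sqrt L-mv_*/3)$, with $C$ independent of $m$. Fix $m$ so large that this is at most $r_N$.

*The extrapolation error.* By Lemma 2, this is at most $C\rho^{k_0}+C\sum_{j\ge1}U_j^{-p}\rho^{k_j}$. The terms fall into three groups.

- Since $v_0\le v_*/3+\log4$, we have $GK_0\ge\frac32pv_*-C$. Thus $\rho^{k_0}\lesssim e^{-9pv_*/8}\lesssim r_N$.
- If $j\ge1$ and $\tau U_j^2\le\sqrt L$, then $k_j\ge K_j-C$. By (7.3), these terms sum to $O(r_N)$.
- If $j\ge1$ and $\tau U_j^2>\sqrt L$, then $U_j^{-p}\le L^{p/4}(\tau/L)^{p/2}$ and $\rho^{k_j}\le e^{-c\sqrt L}$. These terms sum to $O((\tau/L)^{p/2})$.

*The bias.* We have $\sum_jd_j(t_0)=q_{V_J}(\theta(t_0))$. By Proposition 1, this differs from the target by at most
$$C(U_J^{-p}+W^{-p})\lesssim e^{-3pv_*/2}+(\tau/L)^{p/2}.$$

Adding the three parts proves Theorem 1. ∎

## 7.4 Estimation on short intervals

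For $j\ge0$ put
$$t_j=2^{-j}t_0,\qquad I_j=[t_j/2,t_j],\qquad W_j=\sqrt{L/(8Rt_j)}.$$

**Proposition 4.** *Fix $A>0$. Suppose that $\|\theta'(t)\|\le A/t$ on $(0,1]$, $t_j\ge L^{-A}$ and $t_j/2\ge\tau$. There is a design of at most $N/L$ quotes that gives, for each $U\in[1,W_j]$, an estimator $\hat f$ with*
$$\mathbb E\sup_{I_j}|\hat f-q_U\circ\theta|\le N^{-1/11}.$$

*Proof.* Divide $I_j$ into $H=\lceil N^{1/10}\rceil$ equal cells, and share the quotes equally among their endpoints. On each cell let $\hat f$ be the difference quotient of $\hat F_U$.

By Proposition 1, the functionals $q_U$ are uniformly bounded. So $q_U\circ\theta$ differs from its cell averages by $O(1/H)$. By Proposition 2, each $\hat F_U(T)$ has expected error at most $L^CN^{1/8-9/20}$. Dividing by the cell length and summing over the cells bounds the expected maximal stochastic error by $L^CN^{-1/8}$. ∎

The following *projection* will be used twice. Suppose that $d$ lies in a known set $\mathcal K$ of continuous functions and that $\hat d$ estimates it on $I_j$. Fix a sequence in $\mathcal K$ that is dense for the uniform norm on $I_j$. Let $\tilde d$ be its first member whose distance to $\hat d$ is within $1/N$ of the infimum. Then $\tilde d\in\mathcal K$ is a measurable choice, and
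$$\sup_{I_j}|\tilde d-d|\le2\sup_{I_j}|\hat d-d|+1/N. \tag{7.4}$$

## 7.5 Proof of Theorem 2

*The lower bound.* Take a single frequency, the smallest power of two with $\beta U^2\ge L(2L)^\omega$. Use the increasing profile $g(t)=\exp(-t^{-1/\omega})$. Since $g(z^\omega)=e^{-1/z}$, we have $\theta_1\in\mathcal S_\omega$. Distinguishing $T\le(2L)^{-\omega}$ from $T>(2L)^{-\omega}$ gives
$$T^{-b}g(T)e^{-\beta TU^2}\le C\exp\big(-\tfrac12T^{-1/\omega}-\beta TU^2\big)\le C/N .$$
Proposition 3 yields $\mathcal R_{N,\tau}(\mathcal S_\omega)\gtrsim U^{-p}\asymp L^{-(1+\omega)p/2}$.

*The upper bound.* Cauchy's estimate gives $\|\theta'(t)\|\le R/(\omega t)$. Let $J$ be the largest integer with $t_J/2\ge\max(\tau,L^{-\omega})$. Then $0\le J\lesssim\log L$, so there are enough quotes to apply Proposition 4 on all of $I_0,\dots,I_J$. Put
$$d_0=q_{W_0}\circ\theta,\qquad d_j=(q_{W_j}-q_{W_{j-1}})\circ\theta\quad(1\le j\le J).$$
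Since $t_0\in I_0$, the value $d_0(t_0)$ is estimated directly, with expected error at most $N^{-1/11}$.

For $j\ge1$ use the variable $z=(t/t_j)^{1/\omega}$. By Proposition 1, $d_j$ belongs to the set $\mathcal K_j$ of functions holomorphic on $\{\operatorname{Re}z>0\}$ and bounded by $B_j=CW_j^{-p}$. Estimate $d_j$ on $I_j$ and project onto $\mathcal K_j$. By (7.4), $\epsilon_j=\sup_{I_j}|\tilde d_j-d_j|$ satisfies
$$\epsilon_j\le2B_j,\qquad\mathbb E\,\epsilon_j/(2B_j)\le N^{-1/12}.$$

In the variable $z$, the interval $I_j$ is the fixed slit $[2^{-1/\omega},1]$, and $t_0$ is the point $z_j=2^{j/\omega}$. Let $\mathfrak h$ be the harmonic measure of the slit in the slit half-plane. It is positive and harmonic on $\{\operatorname{Re}z>1\}$. Harnack's inequality in that half-plane gives
$$\mathfrak h(z_j)\ge\mathfrak h(z_1)\frac{z_1-1}{z_j-1}\ge c\,2^{-j/\omega}.$$

The two-constants theorem (Ransford, 1995, Section 4.3) states that a holomorphic function bounded by $B$ on the half-plane and by $\epsilon\le B$ on the slit is bounded by $B(\epsilon/B)^{\mathfrak h(z)}$ at $z$. Together with Jensen's inequality, it gives
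$$\mathbb E|\tilde d_j(t_0)-d_j(t_0)|\le2B_j\exp(-cL2^{-j/\omega}).$$
With $y_j=L2^{-j/\omega}$, these bounds sum to at most
$$CL^{-(1+\omega)p/2}\sum_jy_j^{\omega p/2}e^{-cy_j}\lesssim L^{-(1+\omega)p/2},$$
because the $y_j$ form a geometric progression with fixed ratio. Finally, $\sum_jd_j(t_0)$ differs from the target by at most $CW_J^{-p}\lesssim(\max(\tau,L^{-\omega})/L)^{p/2}$. ∎

## 7.6 Proof of Theorem 3

Two classical facts are needed (Hörmander, 1990, Theorems 1.3.5 and 1.3.8).

- If $\ell_0\ge\ell_1\ge\dots>0$ has finite sum $\ell$, there is a smooth $g\ge0$ supported in $[0,\ell]$, with $\int g=1$ and $|g^{(k)}|\le2^k/(\ell_0\cdots\ell_k)$.
- (Denjoy–Carleman.) Let $M$ be as in Definition 1 with $\sum M_{k-1}/M_k=\infty$. If a smooth function on $[0,1]$ satisfies $|f^{(k)}|\le CM_k$ for all $k$ and vanishes on a subinterval, then it vanishes identically.

*The lower bounds in (a) and (b).* Suppose that an admissible profile $g$, independent of $N$, vanishes near zero and has $g(t_0)>0$. Then (7.1) holds for one power of two $U\asymp\sqrt L$, and Proposition 3 gives the lower bound $cL^{-p/2}$.

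In (a), take $g=\mathbf 1_{(T_1,1]}$. In (b), apply the first fact with $\ell_k=\min(\ell_0,2M_{k-1}/M_k)$ for $k\ge1$. By dominated convergence, $\ell\le t_0/2$ if $\ell_0$ is small. The minimum changes only finitely many terms, so $|g^{(k)}|\le CM_k$. Translate $g$ so that its maximum is at $t_0$, and divide by $C$.

*The upper bounds in (a) and (b).* In (a), let $t_0\in(T_{j-1},T_j]$ and use
$$\hat q=\frac{\hat F_U(T_j)-\hat F_U(T_{j-1})}{T_j-T_{j-1}},\qquad U^2=\frac L{8R},\quad n=\lfloor N/2\rfloor.$$
Propositions 1 and 2 bound its risk by $CL^{-p/2}$. In (b), use Proposition 1 and Proposition 4 with $j=0$ and $U=W_0$.

*Part (c).* The condition $\tau_N\to0$ is necessary by (7.2). Assume it, and fix $j\ge1$. By Proposition 1, the function
$$d=W_0^p\,(q_{W_j}-q_{W_0})\circ\theta$$
belongs to $\mathcal K=\{f\in C^\infty[0,1]:|f^{(k)}|\le C_0M_k\text{ for all }k\}$, with $C_0$ independent of $j$ and $N$. Proposition 4 and (7.4) give $\tilde d\in\mathcal K$ with $\mathbb E\sup_{I_j}|\tilde d-d|\to0$, uniformly over $\mathcal C_M$.

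For every $\epsilon>0$ there is a constant $C_{\epsilon,j}$ such that
$$|f(t_0)|\le\epsilon+C_{\epsilon,j}\sup_{I_j}|f|\qquad\text{for all }f\in2\mathcal K .$$
Otherwise the Arzelà–Ascoli theorem would give a limit $f\in2\mathcal K$ that vanishes on $I_j$ and has $|f(t_0)|\ge\epsilon$. This contradicts the Denjoy–Carleman theorem. Hence $\mathbb E|\tilde d(t_0)-d(t_0)|\to0$ uniformly.

Add $W_0^{-p}\tilde d(t_0)$ to the estimator of $q_{W_0}(\theta(t_0))$ from Proposition 4. The resulting risk is at most $CW_j^{-p}+o(L^{-p/2})$, with $C$ independent of $j$. Thus
$$\limsup_{N\to\infty}L^{p/2}\,\mathcal R_{N,\tau_N}(\mathcal C_M)\le C2^{-jp/2}.$$
Since $j$ is arbitrary, the limit is zero. ∎

# Appendix A. Additional lemmas

The first lemma supplies the perturbations. Part (ii) allows any number of them to be added with a bounded norm, which is what produces the factor $L^{1/4}$ in the lower bound.

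**Lemma 1.** *For each $q$ there are $x_*\in\mathbb R$ and real elements $\xi_U=(a_U,\nu_U)\in\mathbb B$, indexed by the sufficiently large powers of two, with the following properties.*

*(i) $q(\xi_U)\ge cU^{-p}$.*

*(ii) $\sum_U|\mu_U(x)|\le Ce^{-(x-x_*)^2/2}$, and $\|\sum_Uz_U\xi_U\|\le C$ for every finite sum with complex coefficients $|z_U|\le1$.*

*(iii) In the strip $|\operatorname{Im}z|\le b+2$ we have $|\psi_{\xi_U}(z)|\le C(1+|z|^2)$. If also $|\operatorname{Re}z|\le U/2$, then $|\psi_{\xi_U}(z)|\le Ce^{-U^2/11}$.*

*Proof.* Make the following choices.

| $q$ | $x_*$ | $P(v)$ | $a_U$ | $Q(z)$ |
|---|---|---|---|---|
| $a$ | $0$ | $v^2$ | $2U^{-p}$ | $z^2+1$ |
| $\gamma$ | $0$ | $-iv$ | $0$ | $-iz$ |
| $\lambda$ | $0$ | $1$ | $0$ | $1$ |
| $\nu(x_0)$ | $x_0$ | $0$ | $0$ | $0$ |

There is a real Schwartz function $f$ with
$$\mathcal Ff=P\ \text{ on }[-1,1],\qquad f(0)=1,\qquad f^{(s)}(0)=0.$$
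To construct it, first multiply $P$ by a real, even, smooth cutoff and invert the Fourier transform. The two values at zero can then be corrected by adding the real part of a function whose transform lies in $C_c^\infty(1,2)$. This is possible because $1$ and $v^s$ are linearly independent on $(1,2)$. Define
$$\mu_U(x)=U^{-s}f\big(U(x-x_*)\big)\,e^{-(x-x_*)^2/2},\qquad\nu_U(x)=e^{-x}\mu_U(x).$$

The first claim in (ii) is immediate. Every part of $\|\xi_U\|$ except $\|\mu_U^{(s)}\|_\infty$ is $O(U^{-1/2})$, which is summable over powers of two. For the remaining part put $y=x-x_*$. The Leibniz rule and $f^{(s)}(0)=0$ give
$$|\mu_U^{(s)}(x)|\le|f^{(s)}(Uy)|+C/U\le C\min(|Uy|,|Uy|^{-1})+C/U .$$
The sum over powers of two is bounded uniformly in $y$. This proves (ii). The first bound in (iii) follows from (ii) and (2.1).

Let $\mathfrak n(z)=(2\pi)^{-1/2}e^{-z^2/2}$. Then
$$\mathcal F\mu_U(z)=U^{-s-1}e^{izx_*}\int\mathcal Ff(v/U)\,\mathfrak n(z-v)\,dv .$$
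Replacing $\mathcal Ff$ by $P$ gives $U^{-p}Q(z)$, and changes the integrand only for $|v|>U$. For such $v$, and for $z$ in the rectangle $|\operatorname{Re}z|\le U/2$, $|\operatorname{Im}z|\le b+2$, we have $|\mathfrak n(z-v)|\le Ce^{-v^2/8}$. On the rectangle, therefore,
$$\mathcal F\mu_U(z)=U^{-p}Q(z)+O(e^{-U^2/10}). \tag{A.1}$$

The choice of $a_U$ cancels the quadratic term in (2.1). So on the rectangle, $\psi_{\xi_U}$ is an affine function plus $O(e^{-U^2/10})$. Since $\psi_{\xi_U}$ vanishes at $0$ and $i$, both coefficients of that affine function are $O(e^{-U^2/10})$. This proves (iii).

Part (i) is immediate for $a$, and for the density because $\nu_U(x_0)=e^{-x_0}U^{-s}$. In the other two cases it follows from (A.1), since $\lambda=\mathcal F\mu_U(i)$ and $\gamma=\mathcal F\mu_U(i)-\mathcal F\mu_U(0)$. ∎

The second lemma recovers a bounded analytic function at $t_0$ from its integrals up to short maturities.

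**Lemma 2.** *Let $\tau\in[0,t_0/2]$, let $k\ge2$ be an integer and let $0<h\le k^{-2}$. There are weights $\pi_0,\dots,\pi_k$ with $\sum_l|\pi_l|\le(C/(kh))^k$ such that every bounded holomorphic function $d$ on $D$ satisfies*
$$\Big|d(t_0)-\sum_{l=0}^k\pi_l\int_0^{\tau+lh}d(t)\,dt\Big|\le C\rho^k\sup_D|d| .$$
*The constant depends only on $D$ and $t_0$.*

*Proof.* Assume $\sup_D|d|\le1$. Put
$$\phi_\tau=\frac{\phi-\phi(\tau)}{1-\phi(\tau)\phi},\qquad\rho_\tau=\phi_\tau(t_0)\in(0,\rho],\qquad\zeta_l=\phi_\tau(\tau+lh).$$
Uniformly in $\tau$ we have $c\le\phi_\tau'\le C$ on $[0,1]$. Hence
$$0\le\zeta_l\le\min(C/k,\phi(1)),\qquad|\zeta_l-\zeta_{l'}|\ge c\,h\,|l-l'| .$$
Let $\Lambda_l$ be the Lagrange basis polynomials for these nodes, and set $\pi_l=\phi_\tau'(t_0)\Lambda_l'(\rho_\tau)$. Since $|\rho_\tau-\zeta_l|\le1$,
$$\sum_l|\pi_l|\le C\sum_l\frac{k}{(ch)^k\,l!\,(k-l)!}=\frac{Ck2^k}{(ch)^kk!}\le\Big(\frac C{kh}\Big)^k .$$

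On the unit disc define $F(\zeta)=\int_0^{\phi_\tau^{-1}(\zeta)}d(t)\,dt=\sum_nf_n\zeta^n$. Since $\partial D$ is rectifiable, $(\phi_\tau^{-1})'$ lies in the Hardy space $H^1$, with norm equal to the length of $\partial D$ divided by $2\pi$ (Duren, 1970, Chapter 3). Thus $\|F'\|_{H^1}\le C$, and $|f_n|\le C/n$ for $n\ge1$.

Let $E=F-\sum_lF(\zeta_l)\Lambda_l$. The error to be bounded is $|\phi_\tau'(t_0)E'(\rho_\tau)|$. Newton's interpolation remainder gives
$$E(\zeta)=\prod_{l=0}^k(\zeta-\zeta_l)\sum_{n>k}f_nH_{n-k-1}(\zeta_0,\dots,\zeta_k,\zeta),$$
where $H_m$ is the complete homogeneous symmetric polynomial of degree $m$. The generating function of these polynomials yields
$$|E(\zeta)|\le\frac Ck\cdot\frac{\prod_l(|\zeta|+\zeta_l)}{(1-|\zeta|)\prod_l(1-\zeta_l)} .$$
On the circle $|\zeta-\rho_\tau|=(1-\rho)/k$, the denominator of the second fraction is bounded below. Its numerator is at most $(\rho+C/k)^{k+1}\le C\rho^k$. So $|E|\le C\rho^k/k$ on that circle, and Cauchy's estimate gives $|E'(\rho_\tau)|\le C\rho^k$. ∎

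# References

[S] The source report, on spectral estimation, asymptotic normality and confidence intervals for inhomogeneous Lévy processes observed through option prices.

Belomestny, D. and Reiß, M. (2006). Spectral calibration of exponential Lévy models. *Finance and Stochastics* 10, 449–474.

Carr, P. and Madan, D. (1999). Option valuation using the fast Fourier transform. *Journal of Computational Finance* 2, 61–73.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 297–331. arXiv:1605.09601.

Duren, P. (1970). *Theory of $H^p$ Spaces*. Academic Press.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Qin, L. and Todorov, V. (2019). Nonparametric implied Lévy densities. *Annals of Statistics* 47, 1025–1060.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

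Söhl, J. (2014). Confidence sets in nonparametric calibration of exponential Lévy models. *Finance and Stochastics* 18, 617–649. arXiv:1202.6611.
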